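\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{examcont}{Example \ref{ex:gauss} (cont.)}

\newcommand{\G}{\boldsymbol{\Gamma}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cG}{c_{\boldsymbol{\Gamma}^*}}
\newcommand{\cT}{c_{\boldsymbol{\Theta}^*}}
\newcommand{\opn}[1]{|\kern-0.25ex|\kern-0.25ex|#1|\kern-0.25ex|\kern-0.25ex|_\infty}
\DeclareMathOperator{\sign}{sign}
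\DeclareMathOperator{\vect}{vec}

\title{Sparsistency of Regularized Score Matching\\ Using a Projection Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized score matching estimates a conditional independence graph by
minimizing an $\ell_1$-penalized quadratic loss. Its main guarantee, due to
\citet{lin}, states that under an irrepresentability condition the estimator
is unique, selects no false edges and is entrywise close to the truth. We
give a short proof that constructs no primal-dual witness and uses no
subgradients or outside lemmas. A linear projection onto the true support
strictly lowers the objective at every point that it moves. This settles
existence, uniqueness and support at once, and the error bound then takes one
line. We obtain the constant reached at the end of the original proof. The
original statement displays half of this constant, and a two-variable example
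shows that the missing factor of two is necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

An \textit{undirected graphical model} describes the dependence among random
variables $X_1,\dots,X_m$ through a graph, in which a missing edge means that
two variables are conditionally independent given the rest. In a pairwise
interaction model, the edges are the nonzero off-diagonal entries of a
parameter matrix, so learning the graph is a problem of support recovery.
Outside the Gaussian case, the likelihood often involves a normalizing
constant that cannot be computed. The \textit{score matching} losses of
\citet{hyv05,hyv07} avoid this constant and are quadratic in the parameter.

\citet{lin} added an $\ell_1$ penalty to these losses. Their Theorem~1 gives
deterministic conditions under which the resulting estimator recovers the
graph. Their sample size bounds rest on this theorem, as do those of
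\citet{yu18,yu19}. The proof follows the \textit{primal-dual witness} method
of \citet{wainwright}: one solves the problem on the true support, extends
the subgradient to the other coordinates, verifies strict dual feasibility,
and invokes a lemma that excludes other solutions. The same pattern underlies
the general theories of \citet{lee} and \citet{li}, and recent work on the
lasso such as \citet{mesforush}.

In this paper, we replace the witness by one inequality between values of the
objective. Let $\G$ be the Hessian of the loss. We show that projecting a
parameter vector onto the true support, orthogonally with respect to $\G$,
lowers the objective by at least a fixed multiple of its $\ell_1$ mass off
the support. The complete proof, in Section~\ref{sec:proof}, takes less than
a page.

The projection itself is classical. \citet{tropp04} used it for noiseless
basis pursuit, where it lowers the $\ell_1$ norm of every competing
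representation; see \citet[Lemma~6]{tropp06} for a related support criterion
in penalized least squares. The closest argument to ours is that of
\citet[Lemmas~6.1 and~6.2]{vdg}; see also \citet[Chap.~7]{bvdg}. They rule out
false positives for the lasso by testing the Karush--Kuhn--Tucker equations
against the residual of this projection. That argument starts from a
minimizer and its subgradient, whereas a penalized score matching loss may
have no minimizer \citep[Section~4]{yu19}. Our inequality holds at every
point, so it needs neither, and it yields existence and uniqueness as well.
Passing from population to sample irrepresentability is also a known step
\citep{ravikumar}; here it is done by two triangle inequalities.

Section~\ref{sec:sm} recalls the loss. Section~\ref{sec:theory} states the
theorem and explains the corrections that its original wording requires.
Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:disc}
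compares them with the original argument. Appendix~\ref{app} gives a
refinement that the rest of the paper does not use.

\subsection*{Notation}

For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry and
$\|\cdot\|_1$ is the sum of the absolute entries. We write $\opn{\mathbf U}$
for the $\ell_\infty$ operator norm of a matrix. It equals the largest
absolute row sum, so that $\|\mathbf U^Tv\|_1\le\opn{\mathbf U}\|v\|_1$. Index
sets in subscripts select rows and columns, with a dot selecting all rows.
Empty arrays have norm zero. The map $\vect$ stacks the columns of a matrix,
and $\partial_j=\partial/\partial x_j$.

\section{Score Matching}\label{sec:sm}

A pairwise interaction model on $\mathbb R^m$ or $\mathbb R^m_+$ has
log-densities
\[
\log q(x|\theta)=\sum_{j\le k}\theta_{jk}t_{jk}(x_j,x_k)-\psi(\theta)+b(x),
\]
where $\Th=(\theta_{jk})$ is a symmetric $m\times m$ matrix and
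$\theta=\vect(\Th)$. The $j$th score $s_j=\partial_j\log q$ involves only the
$j$th column of $\Th$. It has the form
$s_j(x)=a_j(x)^T\Th_{\cdot j}+\partial_jb(x)$, which makes sense for
nonsymmetric $\Th$ as well. Put $\omega_j(x)=1$ for basic score matching and
$\omega_j(x)=x_j^2$ for non-negative score matching. The loss of a sample
$x^{(1)},\dots,x^{(n)}$ is
\[
\frac1n\sum_{i=1}^n\sum_{j=1}^m
\Big[\tfrac12\omega_js_j^2+\partial_j(\omega_js_j)\Big](x^{(i)})
=\tfrac12\theta^T\G\theta-g^T\theta+\text{const}.
\]
The matrix $\G$ is symmetric, positive semidefinite and block-diagonal. Its
$j$th block, the sample mean of $\omega_ja_ja_j^T$, acts on the $j$th column
of $\Th$.

Let the data have density $p=q(\cdot|\theta^*)$, where $\theta^*=\vect(\Th^*)$,
and let $\G^*$ and $g^*$ be the expectations of $\G$ and $g$. At $\theta^*$,
the gradient of the $j$th bracket with respect to $\Th_{\cdot j}$ is
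$\partial_j(p\,\omega_ja_j)/p$. This has mean zero under the integrability and
boundary conditions on which score matching is based, and which we assume as
\citet{lin} do. Hence
\begin{equation}\label{eq:pop}
\G^*\theta^*=g^*.
\end{equation}

\begin{example}\label{ex:gauss}
For centered Gaussian distributions, we may take $\Th$ to be the precision
matrix $\K=(\kappa_{jk})$. Then $\G=\I\otimes\W$ and $g=\vect(\I)$, where
$\W=\frac1n\sum_ix^{(i)}x^{(i)T}$. In matrix form, the gradient of the loss
is $\W\K-\I$.
\end{example}

\section{Theory}\label{sec:theory}

\subsection{Setup and notation}

The \textit{regularized score matching estimator} minimizes
\begin{equation}\label{eq:F}
F(\theta)=\tfrac12\theta^T\G\theta-g^T\theta+\lambda\|\theta\|_1,
\qquad\theta\in\mathbb R^{m^2}.
\end{equation}
Let $S=\{(j,k):\theta^*_{jk}\ne0\}$, which we assume is nonempty, and let $d$
be the largest number of elements of $S$ in one column. The off-diagonal part
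$E$ of $S$ is the true edge set. The sampling errors are $\R_1=\G-\G^*$ and
$r_2=g^*-g$.

\subsection{Irrepresentability}

The condition on the population is the following.

\begin{assumption}\label{ass}
The matrix $\G^*_{SS}$ is invertible, and
$\opn{\G^*_{S^cS}(\G^*_{SS})^{-1}}\le1-\alpha$ for some $\alpha\in(0,1]$.
\end{assumption}

\subsection{Main results}

Put $\cG=\opn{(\G^*_{SS})^{-1}}$ and $\cT=\opn{\Th^*}$.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and suppose that $\|\R_1\|_\infty<\epsilon_1$
and $\|r_2\|_\infty<\epsilon_2$, where
\[
d\epsilon_1\le\frac{\alpha}{6\cG}
\qquad\text{and}\qquad
\lambda>\frac{3(2-\alpha)}{\alpha}\max\{\cT\epsilon_1,\epsilon_2\}.
\]
\begin{enumerate}
\item[(a)] The function $F$ has exactly one minimizer $\hat\theta$. It
satisfies $\hat\theta_{S^c}=0$ and
\[
\|\hat\theta-\theta^*\|_\infty<\frac{2\cG}{2-\alpha}\,\lambda .
\]
\item[(b)] If $|\theta^*_{jk}|>2\cG\lambda/(2-\alpha)$ for all $(j,k)\in E$,
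then the off-diagonal support of $\hat\theta$ is $E$, and
$\sign(\hat\theta_{jk})=\sign(\theta^*_{jk})$ on $E$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem}
This is Theorem~1 of \citet{lin} in the form that their Section~7.1 proves.
Their printed statement differs as follows.
\begin{enumerate}
\item[(i)] It has $\cG\lambda/(2-\alpha)$ in both parts, although the last
display of their proof gives $2\cG\lambda/(2-\alpha)$. With the smaller
constant both parts are false, as shown below.
\item[(ii)] It leaves the diagonal out of $S$, and so out of the count $d$.
Their proof uses that $\theta^*_{S^c}=0$ and that a row of $\R_{1,\cdot S}$
has at most $d$ nonzero entries. Our definitions, which are those of
\citet{yu18}, ensure both. The example below shows that nonzero diagonal
entries must be included in $S$. Appendix~\ref{app} shows that they may still
be left out of $d$, so the theorem holds under that reading too.
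\item[(iii)] In (b), it asks for the lower bound at all pairs $j<k$. We need
it only at the edges.
\end{enumerate}
\end{remark}

\begin{examcont}
Let $m=2$, write $\mathbf J$ for the $2\times2$ matrix of ones, and take
\[
\K^*=\I+\mathbf J,\qquad
\Sig^*=(\K^*)^{-1}=\I-\tfrac13\mathbf J,\qquad
\W=\Sig^*+t\I,\qquad \lambda=\frac1{3(1+t)},
\]
with $t>0$. Being positive definite, $\W$ arises from a sample of any size
$n\ge2$. Here $\cG=\cT=3$ and $S^c$ is empty. For any fixed $\alpha\in(0,1]$,
all hypotheses hold with $\epsilon_1=\epsilon_2=2t$ once $t$ is small. At
$\hat\K=\I/(1+t)$, the gradient of the loss is $\W\hat\K-\I=-\lambda\mathbf J$.
With $\hat\theta=\vect(\hat\K)$, it follows that
\[
F(\theta)=\tfrac12(\theta-\hat\theta)^T\G(\theta-\hat\theta)
+\lambda\sum_{j,k}(|\theta_{jk}|-\theta_{jk})+\text{const},
\]
so $\hat\K$ is the estimator. It misses the edge, although
$\kappa^*_{12}=1>\cG\lambda$. Thus the printed versions of (a) and (b) fail
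for every $\alpha$. Since $\alpha$ may be arbitrarily small, no absolute
constant below $2$ can replace the numerator $2$ in Theorem~\ref{thm}.

If the diagonal is left out of $S$, the same example has $\cG=3/2$ and
satisfies the hypotheses with $\alpha=1/2$. Then even the doubled bound, which
equals $2\lambda<1$, fails.
\end{examcont}

Like the original proof, Theorem~\ref{thm} treats the unconstrained
problem~\eqref{eq:F}. In applications one often leaves the diagonal
unpenalized or imposes symmetry, and our argument covers these variants too.
Let $\T$ be the permutation matrix with $\T\vect(\Th)=\vect(\Th^T)$.

\begin{corollary}\label{cor}
Theorem~\ref{thm} remains true under either or both of these changes.
\begin{enumerate}
\item[(a)] The diagonal is contained in $S$ and is not penalized.
\item[(b)] The minimization is over symmetric matrices, and
Assumption~\ref{ass} and $\cG$ refer to $(\G^*+\T\G^*\T)/2$ in place of $\G^*$.
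\end{enumerate}
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm}}\label{sec:proof}

Let $w=\G\theta^*-g$, so that
\begin{equation}\label{eq:center}
F(\theta)=\tfrac12(\theta-\theta^*)^T\G(\theta-\theta^*)+w^T\theta
+\lambda\|\theta\|_1+\text{const}.
\end{equation}
By~\eqref{eq:pop}, $w=\R_1\theta^*+r_2$. Each row of $\R_1$ acts on a single
column of the parameter matrix. Hence $\opn{\R_{1,\cdot S}}\le d\epsilon_1$ and
$\|w\|_\infty\le\cT\epsilon_1+\epsilon_2<2\alpha\lambda/(6-3\alpha)$. With
$\rho=\alpha/6$, this gives
\begin{equation}\label{eq:mu}
\cG\opn{\R_{1,\cdot S}}\le\rho,
\qquad
\mu:=\frac{\lambda+\|w\|_\infty}{1-\rho}<\frac{2\lambda}{2-\alpha}.
\end{equation}

\textit{The sample matrix.} For $v\in\mathbb R^S$, put
$N=\|\G^*_{SS}v\|_\infty$. Then $\|v\|_\infty\le\cG N$, so
$\|\R_{1,\cdot S}v\|_\infty\le\rho N$. Assumption~\ref{ass} gives
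$\|\G^*_{S^cS}v\|_\infty\le(1-\alpha)N$. By the triangle inequality,
\begin{equation}\label{eq:tri}
\|\G_{SS}v\|_\infty\ge(1-\rho)N,\qquad
\|\G_{S^cS}v\|_\infty\le(1-\alpha+\rho)N.
\end{equation}
Thus $\G_{SS}$ is invertible, hence positive definite, and
$\mathbf A=\G_{S^cS}\G_{SS}^{-1}$ satisfies
$1+\opn{\mathbf A}\le(2-\alpha)/(1-\rho)$.

\medskip
\textit{The projection.} Let $\M=\{\theta:\theta_{S^c}=0\}$. Given any
$\theta\in\mathbb R^{m^2}$, define $h$ by $h_{S^c}=\theta_{S^c}$ and
$h_S=-\mathbf A^T\theta_{S^c}$. Then
\[
\theta-h\in\M,\qquad(\G h)_S=0,\qquad
\|h\|_1\le\frac{2-\alpha}{1-\rho}\,\|\theta_{S^c}\|_1 .
\]
Since $\theta-h-\theta^*\in\M$, we have $h^T\G(\theta-h-\theta^*)=0$. Passing
from $\theta$ to $\theta-h$ therefore lowers the quadratic term
in~\eqref{eq:center} by $\frac12h^T\G h\ge0$. It lowers the $\ell_1$ norm by
at least $\|\theta_{S^c}\|_1-\|h_S\|_1=2\|\theta_{S^c}\|_1-\|h\|_1$, and it
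changes the linear term by at most $\|w\|_\infty\|h\|_1$. Altogether,
\begin{equation}\label{eq:key}
\begin{split}
F(\theta)-F(\theta-h)
&\ge2\lambda\|\theta_{S^c}\|_1-(\lambda+\|w\|_\infty)\|h\|_1\\
&\ge\big(2\lambda-(2-\alpha)\mu\big)\,\|\theta_{S^c}\|_1 .
\end{split}
\end{equation}
The last coefficient is positive by~\eqref{eq:mu}, so every point outside
$\M$ is strictly worse than some point of $\M$. On $\M$, the function $F$ is
strictly convex and tends to infinity, because $\G_{SS}$ is positive definite.
Hence $F$ has exactly one minimizer $\hat\theta$, and $\hat\theta\in\M$.

\medskip
\textit{The error.} The penalty is $\lambda$-Lipschitz in each coordinate, so
no partial derivative of the smooth part of $F$ exceeds $\lambda$ in absolute
value at $\hat\theta$. For $v=\hat\theta_S-\theta^*_S$, this gives
$\|\G_{SS}v+w_S\|_\infty\le\lambda$. Then $N\le\mu$ by~\eqref{eq:tri}, and
\[
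\|\hat\theta-\theta^*\|_\infty=\|v\|_\infty\le\cG\,\mu
<\frac{2\cG}{2-\alpha}\,\lambda .
\]
This proves (a). Part (b) follows because an error smaller than
$|\theta^*_{jk}|$ cannot change the sign of that entry. \qed

\subsection{Proof of Corollary~\ref{cor}}

For (a), the proof above used only that the penalty is
$\lambda\|\theta_{S^c}\|_1$ plus a non-negative convex function of $\theta_S$
that is $\lambda$-Lipschitz for the $\ell_1$ norm. This remains true when
some coordinates in $S$ are unpenalized.

For (b), consider $\bar F(\theta)=(F(\theta)+F(\T\theta))/2$. It has the same
form as $F$, with $\G$ replaced by the positive semidefinite matrix
$(\G+\T\G\T)/2$. Since $\T\theta^*=\theta^*$, the roles of $\R_1$ and $w$ are
taken by $(\R_1+\T\R_1\T)/2$ and $(w+\T w)/2$. The set $S$ is invariant under
transposition, so these averages still satisfy~\eqref{eq:mu}.
Block-diagonality was used only to obtain~\eqref{eq:mu}, and so the rest of
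the proof applies to $\bar F$. The unique minimizer of $\bar F$ is symmetric
because $\bar F(\T\theta)=\bar F(\theta)$. As $\bar F=F$ on symmetric
matrices, it is also the unique minimizer of $F$ among them. \qed

\section{Discussion}\label{sec:disc}

The proof of \citet{lin} solves for a dual vector on $S^c$ and bounds it
through three error terms. One of these contains the error of the
support-restricted estimator, which must therefore be controlled first, by a
perturbation bound for the difference of two inverse matrices. A lemma of
\citet{wainwright} then turns strict dual feasibility into uniqueness.

In Section~\ref{sec:proof}, inequality~\eqref{eq:key} takes the place of the
dual vector, its feasibility check and the uniqueness lemma. The support is
settled before anything is known about the estimation error, and no two
inverses are compared. The proof also explains the constant. The single
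condition $\mu<2\lambda/(2-\alpha)$ makes the projection lower the objective,
and after multiplication by $\cG$ it is the error bound.

The data enter only through the positive semidefiniteness of $\G$ and
through~\eqref{eq:mu}, in which any $\rho\in[0,1)$ may be used. The argument
thus applies to other $\ell_1$-penalized convex quadratic losses. Results that
were derived from the printed theorem, including those of \citet{yu18,yu19},
should carry the factor of two in their error bounds and signal strength
conditions. This factor does not affect their rates.

\appendix

\section{Leaving the Diagonal out of $d$}\label{app}

When $\Th^*$ has a nonzero diagonal, a column of $S$ has one more element than
its node has neighbors. The original proof does not account for this element.
We show that it can indeed be ignored, because the penalty prevents at least
one coordinate of $S$ in each column from growing. Unlike
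Section~\ref{sec:proof}, this refinement uses the signs of the restricted
minimizer, in the manner of the witness method.

\begin{proposition}
Theorem~\ref{thm} remains true if $d$ is the maximum degree of the graph.
\end{proposition}

\begin{proof}
The problem~\eqref{eq:F} separates over columns. Fix one column and let all
vectors, matrices and index sets refer to it, keeping the constants
unchanged. Then $|S|\le d+1$ and $\|\theta^*\|_1\le\cT$. As before,
$\|w\|_\infty\le\cT\epsilon_1+\epsilon_2<2\alpha\lambda/(6-3\alpha)<\lambda$.

First, $F$ has a unique minimizer $\tilde\theta$ on $\M$. If $d\ge1$, then
\eqref{eq:tri} holds with $\rho=\alpha/3$, so $\G_{SS}$ is positive definite.
If $d=0$, then $\M$ has dimension at most one. The only degenerate case is
then $\G_{SS}=0$, where $\|w\|_\infty<\lambda$ makes $0$ the unique minimizer.

Put $\Delta=\tilde\theta-\theta^*$ and $u=\G\Delta+w$. Optimality in each
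coordinate gives $\|u_S\|_\infty\le\lambda$, with
$u_k=-\lambda\sign(\tilde\theta_k)$ whenever $\tilde\theta_k\ne0$. If
$|\tilde\theta_k|>|\theta^*_k|$, then $\Delta_k$ has the sign of
$\tilde\theta_k$, and so $\Delta_k(\G\Delta)_k=\Delta_k(u_k-w_k)<0$. This
cannot happen for $d+1$ indices, since they would exhaust $S$ and give
$\Delta^T\G\Delta<0$. Hence
\[
\|\tilde\theta\|_1\le\cT+d\|\Delta\|_\infty .
\]
Now write $u=\G^*\Delta+e$ with $e=\R_1\tilde\theta+r_2$, and let
$N=\|\G^*_{SS}\Delta_S\|_\infty$, so that $\|\Delta\|_\infty\le\cG N$. Then
\[
N\le\lambda+\|e\|_\infty,\qquad
\|e\|_\infty\le\epsilon_1\|\tilde\theta\|_1+\epsilon_2
<\frac{2\alpha\lambda}{6-3\alpha}+\frac\alpha6N .
\]
These inequalities give $N<2\lambda/(2-\alpha)$ and
$\|e\|_\infty<\alpha\lambda/(2-\alpha)$. The error bound for $\tilde\theta$
follows, and so does $\|u_{S^c}\|_\infty\le(1-\alpha)N+\|e\|_\infty<\lambda$.
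Finally, convexity of the loss and
$u^T\tilde\theta=-\lambda\|\tilde\theta\|_1$ yield, for every $\theta$,
\[
F(\theta)-F(\tilde\theta)\ge u^T\theta+\lambda\|\theta\|_1
\ge(\lambda-\|u_{S^c}\|_\infty)\|\theta_{S^c}\|_1 .
\]
Thus $\tilde\theta$ is the unique global minimizer. This proves (a), and (b)
follows as before.
\end{proof}

\end{document}
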